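# Synchronize Only for the Winners: The Round Complexity of Finding Lottery Tickets through Filter-wise Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery ticket of a convolutional neural network (CNN) is usually found by pretraining the dense network and keeping its largest filters. When the filters are spread over several workers, this pretraining synchronizes at every step. LoFT (Wang et al., 2023) trains the shards independently instead, and its authors conjecture that the ticket survives. We ask how many communication rounds are really needed to obtain the ticket of dense training.

We determine this number up to polylogarithmic factors, for protocols whose traffic is small compared with the width. Suppose that training takes $N$ steps, that the peak magnitudes of the filters sum to at most $\rho$ times the working precision, and that at most $W$ filters outgrow an equal share of this budget. The answer is $\min\{1+W,\,X,\,N\}$, where $X=\rho$ if any rounding within the working precision is allowed, $X=(\rho^2N)^{1/3}$ for an exact sample of training with Gaussian label noise, and $X=(\rho N)^{1/2}$ for a bit-for-bit copy of training with stochastic rounding. One algorithm attains all three bounds. It never assembles the dense network and needs no assumption on the data, activation or step size. The lower bounds hold for plain SGD on a one-hidden-layer ReLU network whose filters are partitioned at random.

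## 1 Introduction

The Lottery Ticket Hypothesis (Frankle and Carbin, 2019) says that a large network contains a small subnetwork that can be trained to the same accuracy. For CNNs, the usual way to locate one is to pretrain, rank the filters by norm and prune (Li et al., 2017). Pretraining can be shortened (You et al., 2020), but it still involves the whole network. If that network does not fit on one device, its pieces must exchange activations at every step.

Wang et al. (2023) proposed LoFT to remove this bottleneck. LoFT deals the filters to workers at random, lets each worker train its shard as a separate network, and occasionally deals them again. Their theorem bounds the distance between LoFT and gradient descent for a one-hidden-layer CNN in the kernel regime, with one local step per round. It therefore gives no saving in rounds, and it does not show that the two methods keep the same filters. The authors also warn that a single split, with no later communication, could miss the ticket.

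**Our approach and contributions.** We study the question behind both the conjecture and the warning:

> *"How often must workers that hold disjoint sets of filters communicate in order to find the ticket of dense training?"*

Filters of ordinary size can be represented by a random sample, however far their weights move. Communication is needed when a filter outside the sample grows, and growth is a limited resource. Our results make this precise.

- If no filter outgrows its share and the shards are wide enough, LoFT with shared stochastic rounding produces the same weights as dense training with high probability, for any number of local steps (Proposition 1).
- For the general case we give an algorithm, DraFT, that reproduces dense training with a constant number of rounds per winning filter. However many filters win, the number of rounds grows only as $N^0$, $N^{1/3}$ or $N^{1/2}$ at a fixed budget, depending on the precision model (Theorem 1).
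- All these bounds are optimal up to polylogarithmic factors, even for protocols that only have to name the largest filters (Theorem 2).

## 2 Preliminaries

**Filter-wise training.** There are $m$ filters and $N$ steps. At step $t$, filter $j$ outputs a number $\phi_{j,t}$. The dense output is

$$f_t=\sum_{j=1}^m\phi_{j,t}.$$

A value $z_t\approx f_t$ is delivered to the optimizer, and every filter updates its state. We require only that the state of filter $j$ before step $t$, and hence $\phi_{j,t}$, be a known function of its initial state and of $z_1,\dots,z_{t-1}$. The data and the schedule are public. The *transcript* $(z_1,\dots,z_N)$ thus determines the trajectory of every filter. Each filter also has a *magnitude* $\mu_{j,t}\ge|\phi_{j,t}|$, computed from its state.

For a one-hidden-layer CNN with patch matrices $\|X_t\|_F\le1$, take

$$\phi_{j,t}=\langle \mathbf a_j,\mathrm{ReLU}(X_t^\top \mathbf w_j)\rangle,\qquad \mu_{j,t}=\|\mathbf a_j\|\,\|\mathbf w_j\|.$$

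For any loss, the gradient for filter $j$ depends on the other filters only through the output. The model therefore covers SGD on both layers, minibatches, momentum, weight decay and Adam.

It also covers deep networks with the two-layer blocks that LoFT partitions. The output of such a block and its backpropagated gradient are both sums over its hidden filters. Each coordinate of each sum counts as a step, filters of other blocks output zero, and unpartitioned parameters are replicated. Here one can take $\mu_{j,t}=|\phi_{j,t}|$.

**Three precision models.** Fix $\varepsilon>0$. Each model comes with an exponent $p$.

- **Model I: bounded error ($p=0$).** A dense run is any transcript with $|z_t-f_t|\le\varepsilon$ for all $t$. For one hidden layer and the squared loss, this is exact training on labels moved by at most $\varepsilon$.
- **Model II: Gaussian noise ($p=1/2$).** Here $z_t=f_t+\varepsilon\xi_t$ with independent $\xi_t\sim\mathcal N(0,1)$. This includes label-noise SGD (Blanc et al., 2020).
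- **Model III: stochastic rounding ($p=1$).** Here $z_t=\varepsilon\lfloor f_t/\varepsilon+U_t\rfloor$, where the $U_t$ are independent, uniform on $[0,1]$ and public (Gupta et al., 2015).

**Communication.** Each of $S$ workers holds $k=m/S$ filters. In a *round*, all workers write simultaneously on a common board. Random coins are public. As in Wang et al., a *ticket* is a set of filters with the largest norms $\|\mathbf w_j\|$ at the end of pretraining.

## 3 When Do Workers Need to Talk?

### 3.1 Measuring the lottery

Let $\mu^*_{j,t}=\max_{s\le t}\mu_{j,s}$ be the peak magnitude of filter $j$ so far. Fix $B\ge\varepsilon$ and an integer $W\ge0$, and put $\rho=B/\varepsilon$.

**Definition 1 (Budget).** *Filter $j$ is a winner at step $t$ if $\mu^*_{j,t}>B/m$. A run is within budget at step $t$ if $\sum_j\mu^*_{j,t}\le B$ and there are at most $W$ winners.*

For a one-hidden-layer network, the sum is the path norm with each filter taken at its peak. Nothing restricts how the filters rotate or how sensitive the trajectory is to perturbations. Choosing $W=m$ removes the second condition.

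### 3.2 Without winners, LoFT is exact

Consider LoFT in Model III. At arbitrary times fixed in advance, the filters are dealt uniformly at random into $S\ge2$ equal shards. Each worker uses $S$ times the output of its shard in place of $f_t$, and rounds it with the shared $U_t$.

**Proposition 1.** *LoFT and dense training have identical weights at all steps, except with probability at most*

$$\Pr(\text{the dense run has a winner})+2\rho N\sqrt{\frac{2\ln S}{k}}.$$

So without winners, shards of width $k\gg\rho^2N^2\ln S$ preserve the whole filter ranking. The proof is in Appendix D.

### 3.3 What a winner changes

A large filter is missing from all shards but one, and no rescaling compensates for it. It must be announced. Worse, the identity of the next winner may depend on the output of this one, so announcements can form a chain.

The budget limits the length of such a chain. Among $R$ winners, a typical one has magnitude $B/R$ and has $N/R$ steps in which to influence its successor. Over $H$ steps, a signal is noticeable in our models only if its amplitude is at least about $\varepsilon/H^p$. Equating $B/R$ with $\varepsilon(R/N)^p$ suggests $R=(\rho N^p)^{1/(1+p)}$. The rest of the paper proves that this is the right answer.

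## 4 The DraFT Algorithm

Draft-based Filter-wise Training (DraFT) keeps the partition fixed and proceeds in *windows* of at most $H$ steps. In each window, every worker trains its own shard together with a copy of one small shared subnetwork, the *draft*.

The *cap* $c_{j,t}$ is the smallest positive multiple of $B/m$ that is at least $\mu^*_{j,t}$. For a window starting at step $t$, write $c_j=c_{j,t}$ and $C=\sum_jc_j$. The draft consists of a set $\mathcal A$ of announced winners and of $K$ independent samples $J_1,\dots,J_K$ with $\Pr(J_i=j)=c_j/C$. Its output at step $s$ is

$$\hat f_s=\sum_{j\in\mathcal A}\phi_{j,s}+\frac CK\sum_{i:\,J_i\notin\mathcal A}\mathrm{clip}\!\left(\frac{\phi_{J_i,s}}{c_{J_i}}\right),\tag{1}$$

where $\mathrm{clip}$ is the projection onto $[-1,1]$.

> **Algorithm 1: DraFT.** Parameters: $B,H,K$. Start with $\mathcal A=\emptyset$ and repeat until $N$ steps are accepted.
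>
> 1. **Announce** (one round). Each worker posts the sum of its caps and its largest cap outside $\mathcal A$. If the largest of these individual caps exceeds $B/m$, that one filter joins $\mathcal A$.
> 2. **Sample** (one round). Draw $J_1,\dots,J_K$, by first choosing a worker and then one of its filters. Post these filters and the new member of $\mathcal A$.
> 3. **Propose** (no communication). Train the draft alone for $H$ steps, or to the end of training, with (1) in place of $f_s$. All workers obtain the same proposed transcript $\hat z$.
> 4. **Evaluate** (one round). Each worker trains its shard on $\hat z$ and posts its partial sums for the whole window.
> 5. **Verify** (no communication). Accept either all of $\hat z$, or a prefix followed by one corrected value. Reset the filters to the start of the window and replay the accepted values.

Step 4 reveals the dense outputs along the proposal. In Models I and III, verification stops at the first value that disagrees with them. In Model II it uses block verification (Sun et al., 2025). Appendix A gives the details.

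**After pretraining with DraFT.** Each worker holds the final weights of its own filters. One more round, in which the workers post their largest norms, determines the ticket.

## 5 Theoretical Result

Define

$$R_*=\Big\lceil\min\big\{1+W,\ (\rho N^p)^{1/(1+p)},\ N\big\}\Big\rceil .$$

The correctness of DraFT does not depend on the budget. Its cost bounds count the windows that start within budget, which are all the windows if the run never leaves it.

**Theorem 1.** *Run DraFT on any partition, with any $H\ge1$ and $K=\lceil256\rho^2H^{\max\{1,2p\}}\rceil$.*

1. *In Model I, its transcript is a dense run. In Model II, it has exactly the law of the dense run. In Model III, it equals the dense run with the same $(U_t)$.*
2. *The expected number of windows is at most*
$$2\big(\lceil N/H\rceil+\min\{W,\,8\rho H^p\}+1\big).$$
3. *For $H=\lceil N/R_*\rceil$, the expected number of rounds is at most $108R_*$. Each worker performs $O(N)$ steps in expectation, on its shard, the $K$ samples and $\mathcal A$.*
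4. *In Model I, a variant achieves the same bounds with $K=O(\rho^2\sqrt H\log^2(2\rho H))$.*

The set $\mathcal A$ gains at most one filter per window. With no bound on the number of winners and $\rho\le N$, the theorem gives the following.

| Model | Guarantee | Rounds | Sample size $K$ |
|---|---|---|---|
| Bounded error | a valid run | $O(\rho)$ | $\tilde O(\rho^{3/2}N^{1/2})$ |
| Gaussian noise | the same law | $O((\rho^2N)^{1/3})$ | $O((\rho^2N)^{2/3})$ |
| Stochastic rounding | the same run | $O((\rho N)^{1/2})$ | $O(\rho N)$ |

**Corollary 1.** *For every pruning rule and ratio, DraFT returns the ticket of dense training, in the sense of Theorem 1(1). In Model III, the filter distance of Wang et al. between the two rankings is zero at every step.*

This holds because the transcript determines all weights.

**Remarks.** No bound in Theorem 1 depends on the width $m$. Once the shards are larger than the draft, memory and computation per worker are $O(1/S)$ of their dense values, apart from storing and adding the posted sums. In Model I, the number of rounds does not grow with the length of training at all.

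The budget can often be read off in advance. Suppose that the output is scaled by $1/m$, the initial norms are at most 1, and the optimizer moves each filter by at most $\eta$ per step. Then $B=(1+\eta N)^2$ and $W=0$ are valid. Constantly many rounds suffice, with a draft of size polynomial in $N$, $\eta$ and $1/\varepsilon$.

The next theorem shows that the number of rounds cannot be reduced. Logarithms written $\log$ are in base 2.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix one of the three models and an integer $R$ with*

$$2\le R\le W,\qquad R\le \frac{c_0\min\{N,(\rho N^p)^{1/(1+p)}\}}{\log^4m},\qquad 1600R^4\log m\le m .$$

*Deal the filters uniformly at random to $S\ge20R$ workers. Consider any protocol that uses at most $R-2$ rounds and $m/(1600R^3)$ bits, and whose answer is read from the board. There are a one-hidden-layer ReLU network, trained on the squared loss by SGD with batch size one, and a set $T$ of $R$ filters such that:*

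1. *with probability at least $0.98$ (in Model I, always), the dense run stays within budget and its ticket of size $R$ is $T$;*
2. *the protocol answers $T$ with probability at most $1/8$.*

**Remarks.** Some limit on traffic is necessary, since one round suffices if all filters may be posted. DraFT posts $O(SN)$ numbers and $O(R_*K)$ filters in expectation, and Appendix B.4 converts these to bits. This is within the limit when $m$ is a large enough polynomial in $N$, $\rho$ and $S$. In that range, Theorems 1 and 2 agree up to a factor $O(\log^4m)$.

The proof also covers exact arithmetic, that is, Model I with $\varepsilon=0$ and $\rho=\infty$. With $W\ge N$, it shows that $\Omega(N/\log^4m)$ rounds are then necessary. Finite precision or noise is therefore what makes the savings possible.

## 6 Related Work

LoFT builds on independent subnetwork training (Yuan et al., 2022), which Liao and Kyrillidis (2022) analyzed in the kernel regime. Shulgin and Richtárik (2024) showed on quadratic models that this kind of training can have an irreducible bias. Chizat et al. (2025) and Maass and Chizat (2026) describe the large-scale limits of training with random masks. Glasgow et al. (2025) and Glasgow and Bruna (2026) compare finite and infinite widths over long horizons, under stability or convergence conditions. These works give approximations under assumptions on the dynamics. To our knowledge, neither an exact reproduction of dense training in few rounds nor a round lower bound for finding its ticket was known. Parallel-in-time training (Schroder, 2017) has a related aim, but distributes steps rather than filters.

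The propose-and-verify pattern comes from speculative decoding (Leviathan et al., 2023). Our Gaussian verifier is that of Sun et al. (2025), for which we derive the stopping-time description we need. Anari et al. (2025) use speculation to sample from autoregressive and diffusion models in sublinearly many rounds. STeP (2026) uses subnetworks as drafts for inference.

Sampling by magnitude is Maurey's method (Pisier, 1981), used for filter pruning by Liebenwein et al. (2020). The counting argument for Model I and its improvement come from adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016). Shared random rounding is a standard tool for reproducibility (Impagliazzo et al., 2022). Charging messages to the growth of a monotone quantity is familiar from distributed monitoring (Cormode et al., 2008). The information argument in Appendix C adapts the pointer-chasing bound of Nisan and Wigderson (1993), whose random-partition version was studied by Chakrabarti et al. (2008). Our contribution is to tie rejected proposals to the growth of filter magnitudes, and to show that SGD can force every round that this accounting allows.

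## 7 Conclusion and Discussion

The synchronization needed to find the ticket of dense training is governed by the growth of its filters. Without winners, independent training of wide enough shards is already exact. With winners, each one can cost a round, until the budget and the precision rule out a longer chain.

These results are theoretical and have limits. DraFT saves rounds and per-worker memory, but not total computation or bandwidth, and its drafts are large at high precision. It recovers the ticket of dense training, and we make no separate claim about how well that ticket fine-tunes. The lower bound uses a worst-case initialization and schedule, and it does not cover protocols that move all $m$ filters in each round. It remains open how many rounds are needed on natural data with a random initialization.

## Appendix A: Detailed Mathematical Formulation of DraFT

Fix a window and renumber its steps $1,\dots,h$, where $h\le H$. Both $f_s$ and $\hat f_s$ are functions of the values delivered before step $s$. Let $\tau\ge1$ be the number of accepted values, including a corrected one.

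**Model I.** The proposal $\hat z_s$ is a nearest multiple of $\varepsilon/2$ to $\hat f_s$. At the first $s$ with $|\hat z_s-f_s|>\varepsilon$, the verifier replaces $\hat z_s$ by $f_s$ and stops.

**Model III.** The proposal is $\hat z_s=\varepsilon\lfloor\hat f_s/\varepsilon+U_s\rfloor$. At the first $s$ where this differs from $\varepsilon\lfloor f_s/\varepsilon+U_s\rfloor$, the verifier substitutes the latter and stops.

**Model II.** Let $P_s$ and $Q_s$ be the densities of $\mathcal N(f_s,\varepsilon^2)$ and $\mathcal N(\hat f_s,\varepsilon^2)$. The proposal is $\hat z_s\sim Q_s$, drawn with fresh coins. Along any sequence $z$, define

$$\Lambda_s=\prod_{r\le s}\frac{P_r(z_r)}{Q_r(z_r)},\qquad M_s=\max_{0\le r\le s}\Lambda_r,\qquad\omega_s=\frac{\Lambda_s}{M_s},\qquad g_s=\int(\omega_sP_{s+1}-Q_{s+1})_+,$$

with $\Lambda_0=1$. The verifier evaluates these along $\hat z$. It independently marks each $s\in\{0,\dots,h-1\}$ with probability $g_s/(g_s+1-\omega_s)$, reading $0/0$ as 1, and marks $h$ with probability $\omega_h$. Index 0 is always marked.

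If the last mark is $h$, the whole proposal is accepted. If it is $s<h$, the verifier accepts $\hat z_1,\dots,\hat z_s$ and appends a draw from the density $(\omega_sP_{s+1}-Q_{s+1})_+/g_s$.

**Lemma 1.** *Fix the draft. The output of the Gaussian verifier has the law of a dense continuation $z$ stopped at*

$$\tau=h\wedge\min\{s:\ln\Lambda_s>X\},$$

*where $X$ is an independent exponential variable of mean 1.*

*Proof.* Since $\omega_{s+1}=\min\{1,\omega_sP_{s+1}/Q_{s+1}\}$, we have $\mathbb E[\omega_{s+1}\mid\hat z_{\le s}]=\omega_s-g_s$. We claim that

$$\Pr(\text{no mark in }\{s,\dots,h\}\mid\hat z_{\le s})=1-\omega_s .$$

This is true for $s=h$. If it holds for $s+1$, then given $\hat z_{\le s}$ there is no mark after $s$ with probability $1-\omega_s+g_s$. Multiplying by the probability of not marking $s$ proves the claim. Multiplying instead by the probability of marking $s$ shows that $s$ is the last mark with conditional probability $g_s$.

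Hence the last mark is $s<h$ and the output is $z_1,\dots,z_{s+1}$ with density

$$\Big(\prod_{r\le s}Q_r\Big)(\omega_sP_{s+1}-Q_{s+1})_+=\Big(\prod_{r\le s+1}P_r\Big)\Big(\frac1{M_s}-\frac1{M_{s+1}}\Big).$$

The last mark is $h$ with density $(\prod_{r\le h}P_r)/M_h$. The factors multiplying $\prod P_r$ are $\Pr(\ln M_s\le X<\ln M_{s+1})$ and $\Pr(X\ge\ln M_h)$, as required. ∎

## Appendix B: Proof of Theorem 1

### B.1 Exactness

In Models I and III, every accepted value is checked against the dense output for the accepted prefix. In Model II, Lemma 1 says that a window outputs a dense continuation up to a randomized stopping time. Given this output, the rest of that continuation has the dense conditional law. Induction on the number of remaining steps proves part 1.

### B.2 Progress in one window

Condition on the accepted transcript and the earlier drafts, and suppose that the window starts within budget. Then $B\le C\le2B$. Along any continuation, let

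$$D_s=\sum_{j\notin\mathcal A}(c_{j,s}-c_j),\qquad\gamma=\frac{\varepsilon}{8H^p}.$$

The growth $D_s$ is nondecreasing and is determined before $z_s$.

For a fixed prefix $z_{<s}$, let $\bar f_s$ be the expectation of (1) over the samples. Then

$$\bar f_s=\sum_{j\in\mathcal A}\phi_{j,s}+\sum_{j\notin\mathcal A}c_j\,\mathrm{clip}(\phi_{j,s}/c_j).$$

We have $|\phi_{j,s}|\le c_{j,s}$, and the random part of (1) is an average of $K$ independent terms in $[-C,C]$. Therefore

$$|f_s-\bar f_s|\le D_s,\qquad\mathrm{Var}(\hat f_s)\le\frac{4B^2}K.\tag{2}$$

Say that the window *stalls* if $\tau<h$ and $D_\tau\le\gamma$.

**Lemma 2.** *The window stalls with conditional probability at most $1/2$.*

*Proof. Model I.* Call a prefix valid if each of its entries $z_s$ is a multiple of $\varepsilon/2$ within $\varepsilon$ of $f_s$. Validity does not depend on the draft. Each entry has at most five choices, so at most $5^H/4$ valid prefixes have length less than $H$. For each of them, Hoeffding's inequality gives

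$$\Pr(|\hat f_s-\bar f_s|>\varepsilon/4)\le2e^{-K\varepsilon^2/(32C^2)}\le2e^{-2H}.$$

With probability at least $1-\frac12(5/e^2)^H\ge\frac12$, this happens for no valid prefix. In that case, after a valid prefix with $D_s\le\gamma$,

$$|\hat z_s-f_s|\le\varepsilon/4+\varepsilon/4+\varepsilon/8<\varepsilon .$$

So the verifier cannot stop early while $D_s\le\gamma$.

*Model II.* Use Lemma 1, with a continuation $z_s=f_s+\varepsilon\xi_s$ independent of the samples. Put

$$\delta_s=\frac{f_s-\hat f_s}{\varepsilon}\,\mathbb I\{D_s\le\gamma\}.$$

By (2),

$$v:=\mathbb E\sum_{s\le h}\delta_s^2\le\frac{H(\gamma^2+4B^2/K)}{\varepsilon^2}\le\frac1{32}.$$

While $D_s\le\gamma$, we have $\ln\Lambda_s=\sum_{r\le s}(\delta_r\xi_r+\delta_r^2/2)$. A stall therefore implies

$$X<\max_{s\le h}\Big|\sum_{r\le s}\delta_r\xi_r\Big|+\frac12\sum_{r\le h}\delta_r^2 .$$

Since $\Pr(X<x)\le x$, Doob's $L^2$ inequality bounds its probability by $2\sqrt v+v/2<0.37$.

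*Model III.* The accepted transcript ends at a stopping time, and discarded proposals do not affect later windows. The remaining $U_s$ are therefore still independent and uniform, and the dense continuation is independent of the new samples.

The proposal follows this continuation until the first disagreement. Given the past, the roundings of $f_s$ and $\hat f_s$ differ with probability at most $|f_s-\hat f_s|/\varepsilon$. By (2) and a union bound along the dense continuation, a stall has probability at most

$$\frac{H(\gamma+2B/\sqrt K)}{\varepsilon}\le\frac14 .\qquad∎$$

### B.3 Counting windows

A window that does not stall has $\tau=h$ or $D_\tau>\gamma$. At most $\lceil N/H\rceil$ windows have $\tau=h$.

Consider a window with $D_\tau>\gamma$ that is not the last to start within budget. Two things happen by the start of the next window.

- The total $C$ increases by more than $\gamma$. Since $C\in[B,2B]$, this occurs at most $B/\gamma=8\rho H^p$ times.
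- Some filter outside $\mathcal A$ has cap above $B/m$, so a new winner joins $\mathcal A$. This occurs at most $W$ times.

Thus at most $\lceil N/H\rceil+\min\{W,8\rho H^p\}+1$ of the counted windows do not stall. There are at most $N$ windows in all. Summing Lemma 2 over them shows that the expected number of counted windows is at most twice this bound. This is part 2.

Now take $H=\lceil N/R_*\rceil\le2N/R_*$, so that $\lceil N/H\rceil\le R_*$. If $R_*=N$, there are at most $R_*$ windows. Otherwise, either $W\le R_*$ or

$$8\rho H^p\le16\rho N^p/R_*^p\le16R_* .$$

In every case there are at most $36R_*$ windows in expectation. Each costs three rounds and $O(H)$ local steps, which proves part 3.

For part 4 we use the following result of Bassily et al. (2016). For $0<\theta\le1/2$, there is an efficient mechanism that takes $O(\theta^{-2}\sqrt H\log^2(H/\theta))$ independent samples from a distribution and answers $H$ adaptively chosen queries with values in $[-1,1]$. With probability at least $1/2$, all its answers are within $\theta$ of the true means. It evaluates the queries only on its samples.

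Apply it to the distribution $c_j/C$, with $\theta=1/(8\rho)$ and the queries

$$j\mapsto\mathbb I\{j\notin\mathcal A\}\,\mathrm{clip}(\phi_{j,s}/c_j).$$

Use $C$ times its answer as the second term of (1). Each query is determined by the earlier answers. So with probability at least $1/2$, we have $|\hat f_s-\bar f_s|\le\varepsilon/4$ along the whole proposal. This is all that Lemma 2 used. ∎

### B.4 Messages of finite length

Caps are integers in units of $B/m$. Proposals are computed locally. A filter can be posted through its initial weights, at the price of recomputing its state from the transcript. In the networks of Appendix C, this takes $O(\log m)$ bits.

Only the partial sums remain. Clip them to $[-B,B]$, which changes nothing within budget, and set $D_s=\infty$ outside the budget. Round them so that each $f_t$ moves by at most $\delta\varepsilon/N$, where $\delta\le0.01$. Each then takes $O(\log(SN\rho/\delta))$ bits.

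The bias bound in (2) grows by at most $0.08\gamma$, and all three estimates in Lemma 2 remain at most $1/2$. While within budget, the resulting run has precision $(1+\delta)\varepsilon$ in Model I. In Models II and III it can be coupled to agree with the dense run except with probability $\delta$.

## Appendix C: Proof of Theorem 2

We build a network in which each winner selects the next one. We then show that a protocol can follow only one link of this chain per round.

### C.1 The network

Set

$$b=\lfloor\log(m/R)\rfloor,\qquad n=2^b,\qquad L=\Big\lfloor\frac N{4Rb}\Big\rfloor,\qquad\lambda=\frac B{8R\sqrt b}.$$

For small enough $c_0$, the hypotheses give $L\ge1$, hence $L\ge N/(8Rb)$, and

$$\lambda L^p\ge\frac{BN^p}{64R^{1+p}b^{3/2}}\ge200\,b\ln(200m)\,\varepsilon.\tag{3}$$

There are $R$ groups of filters $(i,u)$, with $i\in[R]$ and $u\in\{0,1\}^b$. The other $m-Rn$ filters have zero weights and never move. Filter $(i,u)$ carries a pointer $\pi_i(u)\in\{0,1\}^b$. Define

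$$v_1=0,\qquad v_{i+1}=\pi_i(v_i),\qquad T=\{(i,v_i):i\in[R]\}.$$

Each input is a single patch. Its coordinates are $e_0$, then $e_i$ for $i\in[R]$, and $e_{i,\beta,q}$ for $i\in[R+1]$, $\beta\in[b]$, $q\in\{0,1\}$. For a small $\alpha>0$, filter $(i,u)$ starts with output weight $a=\alpha$ and

$$\mathbf w=-2e_0+4\sum_\beta e_{i,\beta,u_\beta}+4\sum_\beta e_{i+1,\beta,1-\pi_i(u)_\beta}\pm\frac{\alpha^3\lambda L}8e_i-\alpha\sum_{i'\in[R]\setminus\{i\}}e_{i'}.$$

The sign is negative if $i=1$ and $u\ne0$, and positive otherwise. We call the $e_i$-coordinate of a filter in group $i$ its *score*.

A filter outputs $a\,\mathrm{ReLU}(\mathbf w\cdot x)$ and has magnitude $|a|\,\|\mathbf w\|$. An SGD step of size $\eta$ on $(x,y)$ makes the simultaneous updates

$$a\leftarrow a+\eta(y-z)\,\mathrm{ReLU}(\mathbf w\cdot x),\qquad\mathbf w\leftarrow\mathbf w+\eta(y-z)\,a\,\mathbb I\{\mathbf w\cdot x>0\}\,x .$$

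Write $\zeta_t=z_t-f_t$. Choose $Y\ge1$, depending only on $\varepsilon$ and $N$, such that $\max_t|\zeta_t|\le Y/20$ holds always in Models I and III, and with probability at least $0.99$ in Model II.

Training has phases $i=1,\dots,R$, each with two parts.

- **Probe** (omitted for $i=1$). For every $(\beta,q)$, take $L$ steps on $x=\frac12(e_0+e_i+e_{i,\beta,q})$, with label 0 and step size $\alpha^2$.
- **Boost.** Take two steps on $x=e_i$ with label $Y$. The step sizes are $\lambda/Y$ and then $1/(\alpha Y)$.

This uses at most $4RbL\le N$ steps. The remaining steps have zero input. All inputs have norm at most 1, and neither the data nor the step sizes depend on the pointers.

### C.2 Controlling the errors

For $i\ge2$, let $I_{i,u}$ be the set of the $bL$ probe steps of phase $i$ with $q=u_\beta$. Call $(i,u)$ *bad* if $|f_t|\le1.5\lambda$ throughout $I_{i,u}$ and yet

$$\Big|\sum_{t\in I_{i,u}}\zeta_t\Big|>\frac{\lambda L}8 .$$

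In Model I this is impossible, because (3) gives $\lambda\ge8b\varepsilon$. In Model II the sum is Gaussian with variance $bL\varepsilon^2$, so the probability is at most $2e^{-\lambda^2L/(128b\varepsilon^2)}$.

In Model III, the $\zeta_t$ are martingale differences bounded by $\varepsilon$, with conditional variances at most $\varepsilon|f_t|$. By Freedman's (1975) inequality, the probability that their sum exceeds $x$ in absolute value while the conditional variances sum to at most $v$ is at most $2e^{-x^2/(2v+2\varepsilon x/3)}$. With $x=\lambda L/8$ and $v=1.5\varepsilon\lambda bL$, this is at most $2e^{-\lambda L/(200b\varepsilon)}$.

By (3), both bounds are at most $1/(100m)$. So with probability at least $0.98$, and always in Model I, no filter is bad and $\max_t|\zeta_t|\le Y/20$. We work on this event.

### C.3 The dense run follows the pointers

Let $\alpha\to0$ with all other parameters fixed. The $O(\cdot)$ and $o(\cdot)$ terms below are uniform over the pointers and over the event just described.

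**Lemma 3.** *For small enough $\alpha$, the boost of phase $i$ changes only the filter $(i,v_i)$. From then on, that filter has output weight in $[0.8\lambda,1.2\lambda]$ and score in $[0.9,1.1]$. All probe steps together change each weight by $O(\alpha^2)$.*

*Proof.* We use induction on the phase. The coordinate $e_i$ appears in the data only during phase $i$, so all weights on it have their initial values when that phase begins.

*Probes.* Let $i\ge2$, and let $A\in[0.8\lambda,1.2\lambda]$ be the output weight of $(i-1,v_{i-1})$ at the start of the phase. Weights and errors are bounded independently of $\alpha$. Each probe therefore changes each weight by $O(\alpha^2)$.

It follows that every filter in the $R$ groups has preactivation $\pm1+O(\alpha)$ on every probe. On probe $(\beta,q)$, the active filters are the $(i,u)$ with $u_\beta=q$ and the $(i-1,u)$ with $\pi_{i-1}(u)_\beta\ne q$. All of these except $(i-1,v_{i-1})$ have output weight $\alpha+O(\alpha^2)$. Hence

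$$f_t=A\,\mathbb I\{(v_i)_\beta\ne q\}+O(\alpha).$$

In particular $|f_t|\le1.5\lambda$, so the error sum over each $I_{i,u}$ is at most $\lambda L/8$ in absolute value.

Filter $(i,u)$ is active exactly on $I_{i,u}$. Each such step changes its score by $-\alpha^3z_t/2+O(\alpha^4)$. Writing $d_H$ for Hamming distance, its score after the probes is

$$\frac{\alpha^3}2\Big(\frac{\lambda L}4-AL\,d_H(u,v_i)-\sum_{t\in I_{i,u}}\zeta_t+O(\alpha)\Big).$$

This is positive for $u=v_i$ and negative for every other $u$. Filters in other groups have weight $-\alpha+O(\alpha^2)<0$ on $e_i$. So only $(i,v_i)$ is active on the input $e_i$. For $i=1$, the same is true by initialization.

*Boost.* The filter $(i,v_i)$ enters the boost with output weight $\alpha(1+o(1))$ and a positive score of order $\alpha^3$. Let $\kappa_1$ and $\kappa_2$ be the values of $(Y-z_t)/Y$ in the two steps.

After the first step, the output weight is $\alpha(1+o(1))$ and the score is $\lambda\kappa_1\alpha(1+o(1))$. The dense output is $o(1)$ in both steps, so $\kappa_1,\kappa_2\in[0.94,1.06]$. After the second step, the output weight is $\lambda\kappa_1\kappa_2+o(1)$ and the score is $\kappa_2+o(1)$. These lie strictly inside the stated intervals, and later probes move them by $O(\alpha^2)$. ∎

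At the end of training, every filter outside $T$ has $\|\mathbf w\|^2\le4+32b+o(1)$. Every filter in $T$ has $\|\mathbf w\|^2\ge4+32b+0.8$. So the ticket of size $R$ is $T$.

Filters in $T$ have peak magnitude at most $1.2\lambda\sqrt{38b}<7.5\lambda\sqrt b$, and all others have peak magnitude $O(\alpha)$. For small $\alpha$, the peaks sum to at most $8\lambda R\sqrt b=B$, and there are at most $R\le W$ winners. This proves part 1, for every choice of pointers.

### C.4 One link per round

Choose all pointers independently and uniformly, and fix the coins of the protocol. A worker's private input consists of the pointers of its filters. Let $\Gamma=m/(1600R^3)$, so that the board takes at most $2^\Gamma$ values. Since $n\ge m/(2R)$, the hypotheses give

$$\Gamma+Rb\le\frac n{400R^2}.\tag{4}$$

Let $G_i$ consist of the partition, the messages of the first $i-1$ rounds, and $v_1,\dots,v_i$. Given the partition, fixing a value of $G_i$ imposes a separate condition on each worker's input. The inputs are therefore independent given $G_i$.

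Let $d_i$ be the expected total variation distance between the law of $v_{i+1}$ given $G_i$ and the uniform law. Clearly $d_1=0$.

**Lemma 4.** *For $i\le R-2$, we have $d_{i+1}\le d_i+\frac1S+\frac1{20R}$.*

*Proof.* Let $s^*$ be the worker that holds $(i,v_i)$. Let $G'$ consist of $G_i$ and the round-$i$ messages of all other workers. Then $G_{i+1}$ adds to $G'$ only $v_{i+1}$ and the message of $s^*$. Both are functions of $G_i$ and the input of $s^*$. Conditional independence now gives two facts.

- The law of $v_{i+1}$ given $G'$ equals its law given $G_i$.
- If $s^*$ does not hold $(i+1,u)$, the law of $\pi_{i+1}(u)$ given $G_{i+1}$ equals its law given $G'$.

Put $\Delta(u)=1$ if $s^*$ holds $(i+1,u)$. Otherwise, let $\Delta(u)$ be the total variation distance from uniform of the law of $\pi_{i+1}(u)$ given $G'$. The function $\Delta$ is determined by $G'$ and takes values in $[0,1]$. The second fact and then the first give

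$$d_{i+1}\le\mathbb E\,\Delta(v_{i+1})\le d_i+\frac1n\sum_u\mathbb E\,\Delta(u).$$

The pointers are independent of the partition. So in expectation $s^*$ holds at most a $1/S$ fraction of group $i+1$.

Apart from the partition, $G'$ carries at most $\Gamma+Rb$ bits. Since the pointers are independent,

$$\sum_uI(\pi_{i+1}(u);G')\le(\Gamma+Rb)\ln2 .$$

By Pinsker's inequality, Jensen's inequality and (4), the filters not held by $s^*$ contribute at most

$$\sqrt{\frac{(\Gamma+Rb)\ln2}{2n}}\le\frac1{20R}$$

to the average of $\mathbb E\,\Delta(u)$. ∎

The answer of a protocol with $R-2$ rounds is determined by $G_{R-1}$. To equal $T$, it must contain $(R,v_R)$ as its only filter from group $R$. By Lemma 4, this has probability at most

$$\frac1n+d_{R-1}\le\frac1n+\frac RS+\frac1{20}\le\frac18 .$$

The bound survives averaging over the coins. Hence some fixed choice of pointers has success probability at most $1/8$ over the partition and the coins. This proves part 2. ∎

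## Appendix D: Proof of Proposition 1

Evaluate all shards along the dense run, which is independent of the partitions. Fix a step $t$ at which there is no winner, and condition on the dense transcript before it.

The rescaled output of a shard is the mean of $k$ numbers drawn without replacement from $\{m\phi_{j,t}\}_{j\in[m]}\subset[-B,B]$. By Hoeffding's inequality for sampling without replacement, it is sub-Gaussian with mean $f_t$ and variance proxy $B^2/k$. The smallest interval containing all $S$ outputs therefore has expected length at most $2B\sqrt{2\ln S/k}$. It also contains their average, which is $f_t$.

The variable $U_t$ is independent of this interval. The rounding is constant on the interval except with probability at most its length divided by $\varepsilon$. By a union bound over the steps, except with the stated probability, every worker's rounded output equals $z_t$ at every step. On that event, induction on $t$ shows that LoFT makes the same updates as dense training. ∎
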